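# ON APPROXIMATE SADDLE POINTS FOR PARETO OPTIMA WITHOUT INTERIOR POINTS

Claude

*Autonomous unpublished manuscript*

## PREFACE

Vályi's saddle point theorem for approximate non-dominated solutions of convex problems needs an ordering cone with nonempty core, and it concerns weak solutions. We prove saddle point theorems for approximate Pareto solutions without interior points. The error $e$ is replaced by $e+\delta u$, where $\delta>0$ is arbitrary and the multiplier does not depend on $\delta$.

For inequality constraints with a Slater point, this works in every directed ordered vector space, with an explicit direction $u$. The loss cannot be removed in general. For regular problems with a given infinite number of equality constraints, we determine exactly the directed spaces in which some direction always works. For closed problems on reflexive Banach spaces, with values in a Hilbert space or in $L^p$, $1<p<\infty$, we obtain continuous multipliers. This last result assumes a Slater type condition and a quasi-interior $u$ that satisfies two order bounds.

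## CONTENTS

1. Introduction
2. Algebraic Multipliers
3. Continuous Multipliers
4. References

## 1. INTRODUCTION

Vályi (1986, Theorem 3.2.3; see also 1987) proved that a weakly $e$-minimal solution of a convex problem gives a weak $e$-saddle point of the vector valued Lagrangian. He assumed the Slater–Uzawa condition and an ordering cone with nonempty core. He gave no such theorem for $e$-Pareto solutions, because a suitable strictly positive functional may be missing (his Remark 3.2.3). In his converse, Theorem 3.2.1, the error grows by a term that is not bounded in terms of $e$. Our aim is to improve this non-dominated part of the theory. We do not treat strict optima.

Later work includes the approximate multiplier theorems of Rong and Wu (2000) and Dutta and Vetrivel (2001). Gutiérrez, Jiménez and Novo (2005) used a saddle point notion with controlled complementary slackness for convex Pareto problems. The closest results known to us are the multiplier rules of Gutiérrez, Huerga, Jiménez and Novo (2018) in real linear spaces. They allow generalized convexity and general error sets, and they rest on scalarization by a positive linear functional on the objective space. Thierfelder (1991) studied related separation theorems for the relation "not greater". García-Castaño and Melguizo-Padial (2026) treat non-dominated points by using convex processes in place of linear multipliers.

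We keep linear multipliers and need no supporting functional on the objective space. There are three main results.

* Theorem 2.2.1 characterizes approximate solutions by saddle points, for a prescribed direction $u$ that satisfies a constraint qualification. It contains Vályi's Theorem 3.2.3. It also applies in $L^p[0,1]$, $0\le p<1$, where the only positive linear functional is zero.
* Theorem 2.2.2 concerns a directed space $Y$ and regular problems of constraint dimension at most $\kappa$. Pareto solutions always give approximate saddle points if and only if $Y$ is not the union of a chain of at most $\kappa$ proper order ideals.
* Theorem 3.2.1 gives continuous multipliers in the Hilbert and $L^p$ setting of the Preface. The equality constraint may take values in any Banach space.

Chapter 2 is algebraic and Chapter 3 is topological. Each begins with auxiliary facts, continues with the saddle point theorems, and ends with their limits.

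Several tools are borrowed. Scalarization along a direction comes from Pascoletti and Serafini (1984) and Gerth and Weidner (1990). Separation by total orders goes back to Hammer (1955), and was used in multiobjective duality by Martínez-Legaz (1988). The use of gaps in an order to obstruct linear extensions is familiar from Bonnice and Silverman (1967). Dividing the error between minimality and complementary slackness follows the scalar theory of Strodiot, Nguyen and Heukemes (1983).

All vector spaces are real, and all cones are convex and contain $0$. The space $Y$ is ordered by a pointed cone $C\ne\{0\}$, and $y\le y'$ means $y'-y\in C$. It is *directed* if $Y=C-C$. An *order ideal* is a subspace $J$ such that $0\le y\le y'\in J$ implies $y\in J$. The algebraic interior is denoted by $\operatorname{core}$. The space $Z$ is ordered by a cone $K$, and $X$, $V$ are vector spaces. The error $e$ always belongs to $C$.

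**Definition 1.1.**

Let $\Delta\subset X$ be convex, let $f:\Delta\to Y$ and $h:\Delta\to Z$ be convex, and let $l:X\to V$ be linear. Put
$$W=Z\times V,\qquad K_W=K\times\{0\},\qquad g=(h,l).$$
The problem $(MP)$ is to minimize $f$ on $F=\{x\in\Delta:-g(x)\in K_W\}$.

Let $L^+$ be the set of linear maps $T:W\to Y$ with $T(K_W)\subset C$. These are the pairs $T=(R,S)$ with $R$ positive. The Lagrangian is
$$\Phi(x,T)=f(x)+Tg(x)=f(x)+Rh(x)+Sl(x).$$
For each notion of minimality defined below, $x_0\in F$ is a *solution* if $f(x_0)$ is minimal in $f(F)$. A pair $(x_0,T)\in\Delta\times L^+$ is a *saddle point* if $\Phi(x_0,T)$ is minimal in $\Phi(\Delta,T)$ and maximal in $\Phi(x_0,L^+)$.

Whenever $x_0$ and $e$ are given, we write
$$y_0=f(x_0)-e .$$

**Definition 1.2.**

For a nonempty convex set $\Delta'\subset\Delta$, consider the cone
$$W(\Delta')=\{r\,g(x)+k:\ r\ge0,\ x\in\Delta',\ k\in K_W\}.$$
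The problem is *regular* if $W(\Delta)=W$. Its *constraint dimension* is the least algebraic dimension of a subspace $M$ with $W=M+K_W$.

**Remark 1.1.**

If $\operatorname{core}K\neq\emptyset$, the constraint dimension is at most $1+\dim V$.

If $W(\Delta)$ is merely a subspace, we may replace $W$ by it and afterwards extend the multipliers linearly. Thus regularity covers both forms of the Slater–Uzawa condition in Vályi (1986, Definition 2.2.1). The first gives $W(\Delta)=Z\times\operatorname{span}l(\Delta)$. The second places $0$ in the relative core of $h(\Delta)+K$.

## 2. ALGEBRAIC MULTIPLIERS

### 2.1. Approximate Non-dominated Elements and Total Cones

**Definition 2.1.1.**

Let $u\in C\setminus\{0\}$. An element $y$ of a set $H\subset Y$ is

* $P(e)$*-minimal* if $H\cap(y-e-C)\subset\{y-e\}$;
* $WP(e)$*-minimal* if $H\cap(y-e-\operatorname{core}C)=\emptyset$, where $\operatorname{core}C\ne\emptyset$ is assumed;
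* $P_u(e)$*-minimal* if $H\cap(y-e-\delta u-C)=\emptyset$ for all $\delta>0$.

Maximality is defined symmetrically.

The first two notions are Vályi's. Since $C$ is pointed, $P(e)$-minimality implies $P_u(e)$-minimality, and the latter is the same as $P(e+\delta u)$-minimality for all $\delta>0$. If $u\in\operatorname{core}C$, then $\operatorname{core}C=\bigcup_{\delta>0}(\delta u+C)$, so $P_u(e)$ coincides with $WP(e)$.

**Definition 2.1.2.**

A pair $(x_0,T)\in F\times L^+$ is a *split $P_u(e)$-saddle point* if there is $\theta\in[0,1]$ such that

(i) $Tg(x_0)=-\theta e$;

(ii) $\Phi(x_0,T)$ is $P_u((1-\theta)e)$-minimal in $\Phi(\Delta,T)$.

Given (i), condition (ii) says exactly that
$$\Phi(x,T)\not\le y_0-\delta u\qquad\text{for all }x\in\Delta,\ \delta>0. \tag{2.1}$$

**Proposition 2.1.1.**

Let $(x_0,T)$ be a split $P_u(e)$-saddle point. Then

(a) $x_0$ is a $P_u(e)$-solution;

(b) $(x_0,T)$ is a $P(e+\delta u)$-saddle point for every $\delta>0$;

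(c) if $u\in\operatorname{core}C$, then $(x_0,T)$ is a $WP(e)$-saddle point.

**Proof.**

For $x\in F$ we have $\Phi(x,T)\le f(x)$, so (2.1) gives (a). Since $\Phi(x_0,T)-e\le y_0$, it also gives the minimality required in (b) and (c). The maximality follows from
$$\Phi(x_0,T')\le f(x_0)\le\Phi(x_0,T)+e\qquad(T'\in L^+).$$
∎

**Lemma 2.1.1.**

Let $G\subset W\times\mathbb R$ be a cone that projects onto $W$, and suppose that $(0,t)\in G$ implies $t\ge0$. Then there is a linear functional $w^*$ with $t+w^*(w)\ge0$ for all $(w,t)\in G$.

**Proof.**

If $(w,t)$ and $(-w,t')$ lie in $G$, then $t\ge -t'$. Hence $q(w)=\inf\{t:(w,t)\in G\}$ is finite and sublinear. The Hahn–Banach theorem gives a linear $-w^*\le q$. ∎

A cone $P\subset Y$ is *total* if $P\cup(-P)=Y$.

**Lemma 2.1.2.**

If $x_0$ is a $P_u(e)$-solution, there is a total cone $P$ with
$$C\subset P,\qquad f(F)-y_0\subset P,\qquad -u\notin P. \tag{2.2}$$

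**Proof.**

By convexity, $\{r(f(x)-y_0)+c: r\ge0,\ x\in F,\ c\in C\}$ is a cone. By hypothesis it does not contain $-u$. Use Zorn's lemma to extend it to a cone $P$ that is maximal with this property.

If neither $y$ nor $-y$ belonged to $P$, we would have $-u=p+ty=p'-t'y$ with $p,p'\in P$ and $t,t'>0$. Then $-(t+t')u=t'p+tp'\in P$, a contradiction. ∎

The next lemma is the source of our general counterexamples.

**Lemma 2.1.3.**

Let $\mathcal J$ be a chain of proper order ideals. There are a pointed total cone $P\supset C$ and cones $A_J\subset\mathbb R\times Y$, $J\in\mathcal J$, such that

(a) $(t,y)\in A_J$ and $t\le0$ imply $y\in P$;

(b) $(1,0)\in A_J$, and $(-1,c)\in A_J$ for every $c\in C\setminus J$;

(c) for all $r\in Y$ and $j\in J$, there is $(t,y)\in A_J$ with $y+tr=j$.

**Proof.**

Let $N$ be the union of the sets $(C\setminus J)+J$ over $J\in\mathcal J$ and $J=\{0\}$. It contains $C\setminus\{0\}$, does not contain $0$, and is stable under positive scalars. It is also stable under addition: if $J'\subset J$, $c\in C\setminus J$ and $c'\in C$, then $c+c'\in C\setminus J$ and $J+J'=J$.

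So $N\cup\{0\}$ is a pointed cone. Extend it to a maximal pointed cone $P$. If $-y\notin P$, then $P+\mathbb R_+y$ is pointed, and hence $y\in P$. Thus $P$ is total.

Fix $J\in\mathcal J$. Put $H=J+P$ and $H^\circ=Y\setminus(-H)$. Then $H^\circ\subset P\subset H$ and $H^\circ+H\subset H^\circ$. Therefore
$$A_J=(\mathbb R\times H^\circ)\ \cup\ ((0,\infty)\times H)\ \cup\ \{(0,0)\}$$
is a cone. It satisfies (a) and contains $(1,0)$.

If $c\in C\setminus J$, then $c+J\subset P\setminus\{0\}$, which misses $-P$. Hence $c\in H^\circ$, and (b) follows.

For (c), take $(1,j-r)$ if $r\in-H$, and $(-1,j+r)$ if $r\in H^\circ$. ∎

### 2.2. The Saddle Point Theorems

**Proposition 2.2.1.**

Let $x_0\in F$ and $u\in C$, and let $P$ be a total cone satisfying (2.2). Write $y\preceq y'$ for $y'-y\in P$, and consider the convex set
$$\Delta'=\{x\in\Delta: f(x)-y_0\preceq tu\text{ for some }t\in\mathbb R\}.$$
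If $x_0\in\Delta'$ and $W(\Delta')=W$, then $(x_0,T)$ is a split $P_u(e)$-saddle point for some $T$ of rank at most one.

**Proof.**

Since $f$ and $g$ are convex and $C\subset P$, the set
$$G=\{(r\,g(x)+k,\ t):\ r\ge0,\ x\in\Delta,\ k\in K_W,\ r(f(x)-y_0)\preceq tu\}$$
is a cone. Its projection contains $W(\Delta')=W$. If $(0,t)\in G$, then either $r=0$ or $x\in F$. In both cases $tu\in P$, so $t\ge0$.

Lemma 2.1.1 gives a functional $w^*$, nonnegative on $K_W$, such that
$$x\in\Delta,\quad f(x)-y_0\preceq tu\quad\Longrightarrow\quad t+w^*(g(x))\ge0. \tag{2.3}$$

Put $\tau=\inf\{t:e\preceq tu\}$ and $\sigma=-w^*(g(x_0))$. Feasibility and (2.3) at $x_0$ give $0\le\sigma\le\tau<\infty$. Define
$$(d,\theta)=\begin{cases}(e/\tau,\ \sigma/\tau)&\text{if }\tau>0,\\ (u,\ 0)&\text{if }\tau=0,\end{cases} \tag{2.4}$$
and $Tw=w^*(w)\,d$. Then $T\in L^+$ and $Tg(x_0)=-\theta e$.

By totality and the definition of $\tau$, we have $(1-\eta)u\preceq d\preceq(1+\eta)u$ for all $\eta>0$. Consequently $rd\preceq(r+\eta)u$ for all real $r$ and all $\eta>0$.

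Suppose that $\Phi(x,T)\le y_0-\delta u$ with $\delta>0$. Then
$$f(x)-y_0\ \preceq\ -\delta u-w^*(g(x))\,d\ \preceq\ \bigl(-\delta/2-w^*(g(x))\bigr)u,$$
contrary to (2.3). This proves (2.1). ∎

**Definition 2.2.1.**

Given $x_0\in F$ and $u\in C\setminus\{0\}$, put
$$\Delta_u=\{x\in\Delta:f(x)-f(x_0)\le tu\text{ for some }t>0\}.$$
The direction $u$ is *admissible* if $e\le tu$ for some $t>0$ and $W(\Delta_u)=W$.

**Theorem 2.2.1.**

Let $x_0\in F$ and let $u$ be admissible. The following are equivalent:

(a) $x_0$ is a $P_u(e)$-solution of $(MP)$;

(b) $(x_0,T)$ is a split $P_u(e)$-saddle point for some $T\in L^+$.

In (b), $T$ can be chosen of rank at most one. In particular, if $x_0$ is a $P(e)$-solution, a single $T$ makes $(x_0,T)$ a $P(e+\delta u)$-saddle point for all $\delta>0$.

**Proof.**

Assume (a), and take $P$ from Lemma 2.1.2. Admissibility gives $x_0\in\Delta_u\subset\Delta'$, so Proposition 2.2.1 applies. The remaining assertions follow from Proposition 2.1.1. ∎

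In a regular problem every $u\in\operatorname{core}C$ is admissible, because $\Delta_u=\Delta$. With Proposition 2.1.1(c), this recovers Vályi's Theorem 3.2.3. Admissible directions are also easy to find when the core is empty.

**Corollary 2.2.1.**

Suppose that there is no equality constraint and that $h(x_1)\in-\operatorname{core}K$ for some $x_1\in\Delta$. Let $x_0$ be a $P(e)$-solution, and let $w\in C\setminus\{0\}$ satisfy $w\ge f(x_1)-f(x_0)$. Such a $w$ exists whenever $Y$ is directed.

Then there is a positive $R$ with $-e\le Rh(x_0)\le0$ such that $(x_0,R)$ is a $P\bigl((1+\delta)e+\delta w\bigr)$-saddle point for every $\delta>0$.

**Proof.**

For $u=e+w$ we have $x_1\in\Delta_u$ and $W(\{x_1\})=W$. So $u$ is admissible. ∎

When $e$ is itself admissible, the loss disappears at all scales but one.

**Corollary 2.2.2.**

Let $x_0\in F$, and suppose that $u=e\ne0$ is admissible. For all $s>0$, with at most one exception, the following holds: if $x_0$ is a $P(se)$-solution, then $(x_0,T)$ is a $P(se)$-saddle point for some $T\in L^+$.

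**Proof.**

Let $I$ be the set of $s>0$ for which $x_0$ is a $P(se)$-solution. If $s\in I$ is not its least element, choose $s'\in I$ with $s'<s$. Apply Theorem 2.2.1 with error $s'e$, direction $e$ and $\delta=s-s'$. ∎

With infinitely many equality constraints there may be no admissible direction. The next theorem says exactly when a saddle point theorem is still possible.

**Theorem 2.2.2.**

Let $Y$ be directed and let $\kappa$ be a cardinal. The following are equivalent:

(a) $Y$ is not the union of a chain of at most $\kappa$ proper order ideals.

(b) For every regular problem with values in $Y$ and constraint dimension at most $\kappa$, every $e\in C$ and every $P(e)$-solution $x_0$, there are $u\in C\setminus\{0\}$ and $T\in L^+$ such that $(x_0,T)$ is a split $P_u(e)$-saddle point.

(c) Whenever $f:X\to Y$ is sublinear, $l:X\to V$ is linear and onto, $\dim V\le\kappa$, and $0$ is a $P(0)$-solution of the problem of minimizing $f$ on $\ker l$, the Lagrangian has a $P(e')$-saddle point for some $e'\in C$.

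**Proof.**

*(a) implies (b).* Fix $u_0\in C\setminus\{0\}$. Since $x_0$ is a $P_{u_0}(e)$-solution, Lemma 2.1.2 gives a total cone $P$ satisfying (2.2) for $u_0$. Let $\preceq$ be its preorder.

Write $W=M+K_W$ with $\dim M\le\kappa$, and fix a basis of $M$. By regularity, for every basis vector $b$ and each choice of sign, there is $x\in\Delta$ with $\pm b\in W(\{x\})$. Let $\Xi$ consist of one such point for each choice, together with $x_0$. This set is finite or has cardinality at most $\kappa$. For $x\in\Xi$ choose $c_x\in C$ with $c_x\ge f(x)-y_0$.

We claim that there is $c\in C$ such that each $c_x$ satisfies $c_x\preceq tc$ for some $t>0$. If $\Xi$ is finite, take the sum of the $c_x$. Otherwise consider the order ideals
$$J_x=\{y:-tc_x\preceq y\preceq tc_x\text{ for some }t>0\}.$$
They form a chain because $P$ is total. If some $J_x$ equals $Y$, take $c=c_x$. If none does, their union is a proper subspace by (a). Since $Y=C-C$, some $c\in C$ lies outside this union. Then $c\preceq c_x$ fails for every $x\in\Xi$, so $c_x\preceq c$. The claim follows.

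Put $u=c+u_0$. Then $-u\notin P$, and the set $\Delta'$ of Proposition 2.2.1 contains $\Xi$. Hence $W(\Delta')\supset M+K_W=W$, and that proposition gives (b).

*(b) implies (c).* This follows from Proposition 2.1.1(b).

*(c) implies (a).* Suppose that $Y$ is the union of a chain $\mathcal J$ of at most $\kappa$ proper order ideals. Take $P$ and $A_J$ from Lemma 2.1.3. Let $V$ be the space of finitely supported real families $(t_J)_{J\in\mathcal J}$. Define the cone
$$A=\Bigl\{\Bigl((t_J)_J,\ c+\sum_J y_J\Bigr):\ c\in C,\ (t_J,y_J)\in A_J,\text{ all but finitely many pairs zero}\Bigr\}.$$
No proper subspace contains $C$, so $A$ projects onto $V$ by part (b) of the lemma. By part (a), $(0,y)\in A$ implies $y\in P$. By part (c), and because the ideals cover $Y$,
$$\{y+Sv:(v,y)\in A\}=Y\qquad\text{for every linear }S:V\to Y. \tag{2.5}$$

It remains to obtain $A$ from a problem of the required form. For each $a=(v_a,y_a)\in A$ choose $y'_a$ with $(-v_a,y'_a)\in A$. Adding an element of $C$ to $y_a'$, we may assume that $y_a+y_a'\in C$. Let $X$ be the space of finitely supported real families $(x_a)_{a\in A}$, and put
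$$l(x)=\sum_a x_av_a,\qquad f(x)=\sum_a x_ay_a+\sum_a x_a^-(y_a+y_a').$$
Then $f$ is sublinear and
$$(l(x),f(x))=\sum_a x_a^+(v_a,y_a)+\sum_a x_a^-(-v_a,y'_a).$$
Thus the range of $(l,f)$ is exactly $A$.

It follows that $l$ is onto and $f(\ker l)\subset P$. As $P\cap(-C)=\{0\}$, the point $0$ is a $P(0)$-solution. But (2.5) says that $\Phi(X,S)=Y$ for every $S$, and $Y$ has no $P(e')$-minimal element for any $e'$. This contradicts (c). ∎

**Remark 2.2.1.**

In Theorem 2.2.2(b) the direction is not prescribed, so the conclusion is weaker than that of Theorem 2.2.1. For instance, if $f\ge y_0-c$ on $\Delta$ with $c\in C$, then $T=0$ works for any $u$ that lies below no positive multiple of $c$. When condition (a) fails, even this weaker conclusion is lost, however large an error is allowed.

### 2.3. Range of Validity

**Corollary 2.3.1.**

Let $Y$ be directed. The statements of Theorem 2.2.2

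(a) hold for every finite $\kappa$;

(b) hold for $\kappa=\aleph_0$ if $Y$ is a complete metrizable topological vector space and $C$ is closed;

(c) fail for $\kappa=\aleph_0$ in the order complete lattice of finitely supported sequences;

(d) hold for all $\kappa$ if and only if $\operatorname{core}C\ne\emptyset$.

**Proof.**

(a) A nonempty finite chain has a largest member.

(b) Given proper order ideals $J_n$, choose $c_n\in C\setminus J_n$. Choose $\varepsilon_n>0$ so that $c=\sum\varepsilon_nc_n$ converges. Then $c\ge\varepsilon_nc_n$, so $c\notin J_n$ for every $n$.

(c) Use the ideals of sequences supported in $\{1,\dots,n\}$.

(d) A point of $\operatorname{core}C$ belongs to no proper order ideal, which proves one implication.

Suppose that the core is empty. Choose $B\subset C$ of least cardinality among the sets contained in no proper order ideal; the set $C$ is one such set. If $B$ were finite, with sum $b$, the ideal $\{y:-tb\le y\le tb\text{ for some }t>0\}$ would be $Y$. Then $b$ would lie in the core. So $B$ is infinite.

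Well-order $B$ by its initial ordinal. By minimality, its proper initial segments generate proper order ideals. These form a chain. Their union is an order ideal containing $B$, and so it is $Y$. ∎

The next result shows that, in general, a multiple of the direction must dominate the increase of $f$ at a Slater point.

**Proposition 2.3.1.**

Let $e,w\in C$ and $u\in C\setminus\{0\}$, and suppose that $w\le tu$ holds for no $t>0$. There is a problem with one scalar inequality constraint, a $P(e)$-solution $x_0$ and a point $x_1$ such that

(a) $h(x_1)<0$ and $f(x_1)-f(x_0)=w$;

(b) $(x_0,T)$ is not a $P(e+\delta u)$-saddle point for any $T\in L^+$ and any $\delta\ge0$.

**Proof.**

The order ideal $J=\{y:-tu\le y\le tu\text{ for some }t>0\}$ does not contain $w$. Apply Lemma 2.1.3 to $\{J\}$, and put
$$\Delta=A_J+(\{0\}\times C),\qquad f(t,y)=y,\qquad h(t,y)=t.$$
Take $x_0=(0,e)$ and $x_1=(-1,e+w)$. Then $y_0=0$ and $f(F)\subset P$, so $x_0$ is a $P(e)$-solution. Statement (a) is clear.

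For every $T$ we have $\Phi(x_0,T)-(e+\delta u)=-\delta u$. But $\Phi(\Delta,T)$ contains $J$, and hence contains $-(\delta+1)u$. This proves (b). ∎

**Remark 2.3.1.**

The case $\delta=0$ shows that the lossless statement "every $P(e)$-solution gives a $P(e)$-saddle point" is false under Slater's condition. It fails already in $(\mathbb R^2,\mathbb R^2_+)$, and for every $e$. Thus the loss in Theorem 2.2.1 and the exceptional scale in Corollary 2.2.2 cannot be omitted.

## 3. CONTINUOUS MULTIPLIERS

Admissibility asks that $u$ control $f$ along every direction of the equality constraint. We now remove this requirement for closed problems with values in Hilbert and $L^p$ spaces. For this purpose we use multipliers of infinite rank.

### 3.1. Auxiliary Results

In Sections 3.1 and 3.2, $(Y,C)$ is one of the following:

* a Hilbert space with any closed pointed cone, in which case we put $p=2$;
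* $L^p(\mu)$ with its usual cone, where $\mu$ is $\sigma$-finite and $1<p<\infty$.

A point $u\in C$ is *quasi-interior* if $y^*(u)>0$ for every nonzero continuous positive functional $y^*$. In $L^p(\mu)$ this means $u>0$ almost everywhere.

We quote the theorem of Robinson (1976) and Ursescu (1975) in the form we need.

**Theorem 3.1.1.**

Let $B:E\to V$ be a bounded linear map of Banach spaces, and let $G\subset E$ be closed and convex. If $a\in G$ and $Ba\in\operatorname{core}B(G)$, then $B(\{a'\in G:\|a'-a\|\le1\})$ is a neighbourhood of $Ba$.

The following lemma is a standard subsequence argument in the manner of Kadec and Pełczyński (1962).

**Lemma 3.1.1.**

Let $(\psi_n)$ be a weakly null sequence of positive functionals of norm one on $Y$. After passing to a subsequence, $Uy=(\psi_n(y))_n$ defines a bounded operator $U:Y\to\ell^p$ with a bounded linear right inverse.

**Proof.**

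We first find a subsequence and unit functionals $\chi_n$ with $\sum\|\psi_n-\chi_n\|\le1/2$. They will be orthogonal in the Hilbert case and disjointly supported in the $L^p$ case. In the Hilbert case, this follows from weak convergence and Gram–Schmidt orthogonalization.

In the $L^p$ case, the $\psi_n$ are nonnegative functions whose integrals over each set of finite measure tend to zero. So a subsequence tends to zero almost everywhere. By dominated convergence, we may thin it out so that
$$\sum_{k<n}\|\psi_n\wedge\psi_k\|\le2^{-n-3}.$$
The functions $\chi'_n=(\psi_n-\sum_{k\ne n}\psi_k)^+$ have disjoint supports, and
$$0\le\psi_n-\chi_n'\le\sum_{k\ne n}\psi_n\wedge\psi_k .$$
Thus $\sum\|\psi_n-\chi'_n\|\le1/4$. Normalizing the $\chi_n'$ gives the required $\chi_n$.

Choose unit vectors $d_n\in Y$ with $\chi_n(d_n)=1$. They are also orthogonal, respectively disjointly supported. Hence $Ea=\sum a_nd_n$ is an isometry of $\ell^p$ into $Y$. The operator $U_0y=(\chi_n(y))_n$ maps $Y$ into $\ell^p$ with norm one, and $U_0E=I$.

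Since $\|U-U_0\|\le1/2$, the operator $UE$ is invertible. Then $E(UE)^{-1}$ is a right inverse of $U$. ∎

### 3.2. The Saddle Point Theorem

**Theorem 3.2.1.**

Let $(Y,C)$ be as in Section 3.1. Let $X$ be a reflexive Banach space, let $Z$ and $V$ be Banach spaces, and let $l$ be bounded. Let $x_0\in F$, and suppose that

(i) the set $G=\{(x,z,y):x\in\Delta,\ z-h(x)\in K,\ y\ge f(x)\}$ is closed;

(ii) $0\in\operatorname{core}l(\Delta)$, and some $x_1\in\Delta$ satisfies $h(x_1)\in-\operatorname{int}K$ and $l(x_1)=0$;

(iii) $u$ is quasi-interior, and for some $t>0$ we have $e\le tu$ and $f(x_1)-y_0\le tu$.

Then $x_0$ is a $P_u(e)$-solution if and only if $(x_0,(R,S))$ is a split $P_u(e)$-saddle point for some bounded operators $R\ge0$ and $S$.

In particular, if $x_0$ is a $P(e)$-solution, one bounded pair $(R,S)$ gives a $P(e+\delta u)$-saddle point for all $\delta>0$.

**Proof.**

Sufficiency is Proposition 2.1.1(a). For necessity, let $x_0$ be a $P_u(e)$-solution.

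*Step 1. Scalar multipliers on bounded sets.* Put
$$\Delta_n=\{x\in\Delta:\|x-x_1\|\le n\},\qquad D_n=f(F\cap\Delta_n)+C.$$
The nonempty convex set $D_n$ consists of those $y$ for which $(x,0,y)\in G$ for some $x$ with $l(x)=0$ and $\|x-x_1\|\le n$. Balls in $X$ are weakly compact and $G$ is weakly closed, so $D_n$ is closed.

The point $y_0-u/n$ is not in $D_n$. Separation gives a nonzero continuous functional $y_n^*$ with $y_n^*(y-y_0+u/n)\ge0$ on $D_n$. It is positive because $D_n+C=D_n$. By (iii) we may normalize it so that $y_n^*(u)=1$.

By (ii) and convexity, $0\in\operatorname{core}l(\Delta_n)$ and $W(\{x_1\})=Z\times\{0\}$. Hence $W(\Delta_n)=W$. Apply Lemma 2.1.1 to the cone
$$\bigl\{(r\,g(x)+k,\ s):\ r\ge0,\ x\in\Delta_n,\ k\in K_W,\ s\ge r\,(y_n^*(f(x)-y_0)+1/n)\bigr\}.$$
We obtain linear functionals $z_n^*$ on $Z$, nonnegative on $K$, and $v_n^*$ on $V$, such that
$$y_n^*(f(x)-y_0)+z_n^*(h(x))+v_n^*(l(x))\ge-1/n\qquad(x\in\Delta_n). \tag{3.1}$$
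At $x_1$ this gives $z_n^*(-h(x_1))\le t+1$. Since $-h(x_1)\in\operatorname{int}K$, the $z_n^*$ are continuous and uniformly bounded.

*Step 2. A bound that is simultaneous in $n$.* Apply Theorem 3.1.1 to $G$, the map $(x,z,y)\mapsto l(x)$ and the point $(x_1,h(x_1),f(x_1))$, using the maximum norm. Every $v$ in some ball about $0$ equals $l(x)$ for some $(x,z,y)\in G$ within distance one of that point. For this triple, (3.1) gives, for all $n$,
$$-v_n^*(v)\le y_n^*(y-y_0)+z_n^*(z)+1\le y_n^*(y-y_0+\beta u),$$
where $\beta=1+(\|h(x_1)\|+1)\sup_n\|z_n^*\|$.

By scaling, there is a constant $\gamma$ such that each $v\in V$ has a vector $y_v$, independent of $n$, with $\|y_v\|\le\gamma\|v\|$ and $-v_n^*(v)\le y_n^*(y_v)$. Therefore
$$|v_n^*(v)|\le|y_n^*(y_v)|+|y_n^*(y_{-v})|\qquad\text{for all }n. \tag{3.2}$$

*Step 3. The operator $S$.* We find a bounded $S:V\to Y$ and a free ultrafilter $\mathcal U$ on the positive integers such that
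$$\lim_{\mathcal U}\bigl(y_n^*(Sv)-v_n^*(v)\bigr)=0\qquad(v\in V). \tag{3.3}$$

Suppose first that $(y_n^*)$ has a bounded subsequence. By (3.2), $(v_n^*)$ is bounded along it. Let $\mathcal U$ contain its index set, and put $Sv=(\lim_{\mathcal U}v_n^*(v))\,u$. Then (3.3) holds because $y_n^*(u)=1$.

Otherwise $\|y_n^*\|\to\infty$. Put $\psi_n=y_n^*/\|y_n^*\|$. Every weak cluster point of $(\psi_n)$ is positive and vanishes at $u$, so it is zero. As $Y$ is reflexive, $(\psi_n)$ is weakly null.

Pass to the subsequence given by Lemma 3.1.1. Let $U$ be the corresponding operator and $U^\dagger$ its bounded right inverse. Along this subsequence define
$$Qv=\bigl(v_n^*(v)/\|y_n^*\|\bigr)_n .$$
By (3.2),
$$\|Qv\|_{\ell^p}\le\|Uy_v\|_{\ell^p}+\|Uy_{-v}\|_{\ell^p}\le2\gamma\|U\|\,\|v\|.$$
So $S=U^\dagger Q$ is bounded and linear, and $y_n^*(Sv)=v_n^*(v)$ at every index of the subsequence. Any free ultrafilter containing its index set satisfies (3.3).

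*Step 4. The operator $R$.* Let $z^*$ be the pointwise limit of $(z_n^*)$ along $\mathcal U$. It is continuous and nonnegative on $K$. Put
$$\tau=\lim_{\mathcal U}y_n^*(e)\in[0,t],\qquad \sigma=-z^*(h(x_0)).$$
Feasibility and (3.1) at $x_0$ give $0\le\sigma\le\tau$. Define $d$ and $\theta$ by (2.4), and put $Rz=z^*(z)d$. Then $R$ is bounded and positive, $Rh(x_0)=-\theta e$, and $\lim_{\mathcal U}y_n^*(d)=1$. Hence
$$\lim_{\mathcal U}\bigl(y_n^*(Rz)-z_n^*(z)\bigr)=0\qquad(z\in Z). \tag{3.4}$$

Suppose that $\Phi(x,(R,S))\le y_0-\delta u$ for some $x\in\Delta$ and $\delta>0$. Apply $y_n^*$ and subtract (3.1). For all large $n$ we obtain
$$\bigl(y_n^*(Rh(x))-z_n^*(h(x))\bigr)+\bigl(y_n^*(Sl(x))-v_n^*(l(x))\bigr)\le-\delta+1/n .$$
This contradicts (3.3) and (3.4). So (2.1) holds. ∎

**Corollary 3.2.1.**

Let $X$, $Y$, $V$ and $l$ be as in Theorem 3.2.1, with no inequality constraint. Suppose that $f$ has a closed epigraph, $0\in\operatorname{core}l(\Delta)$, and $e$ is quasi-interior.

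Then every $P(e)$-solution $x_0$ has a bounded multiplier $S$ such that $(x_0,S)$ is a $P((1+\delta)e)$-saddle point for all $\delta>0$.

**Proof.**

Take $Z=\{0\}$, $x_1=x_0$ and $u=e$. ∎

### 3.3. Range of Validity

**Proposition 3.3.1.**

Let $Y$ and $V$ be any Banach spaces, and let $l:Y\to V$ be bounded, linear and onto. Suppose that $C\cap\ker l=\{0\}$, and that no nonzero continuous positive functional vanishes on $\ker l$. Consider the minimization of $f(x)=x$ on $\Delta=Y$ subject to $l(x)=0$.

Then $0$ is a $P(0)$-solution, but no compact operator $S$ occurs in a $P(e')$-saddle point, whatever $e'\in C$ is.

**Proof.**

The first assertion is immediate. If $S$ is compact, then $H=(I+Sl)(Y)$ is closed and has finite codimension. It also contains $\ker l$.

If the image of $C$ in $Y/H$ were not the whole quotient, it would lie in a half-space. This would give a nonzero continuous positive functional vanishing on $\ker l$. Hence $H+C=Y$, and $H=\Phi(Y,S)$ has no $P(e')$-minimal element. ∎

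**Example 3.3.1.** *Multipliers of infinite rank are necessary.*

Let $Y=\ell^2(\mathbb Z)\times\ell^2(\mathbb Z)$ with its usual cone, let $V=\ell^2(\mathbb Z)$, and put
$$l(a,b)_k=b_k-a_{k+1}+a_k .$$
If $(a,b)\ge0$ lies in $\ker l$, then $a$ is monotone, so $(a,b)=0$. If $(\alpha,\beta)\ge0$ annihilates $\ker l$, then $\alpha_k=\beta_k-\beta_{k-1}$. So $\beta$ is monotone and $(\alpha,\beta)=0$.

Both Theorem 3.2.1 and Proposition 3.3.1 apply. Thus a bounded multiplier exists, but no compact one does. In particular, the bounded rank-one multipliers obtained by linear scalarization cannot yield Theorem 3.2.1.

**Example 3.3.2.** *The theorem fails for $X=Y=\ell^1$, even with $V=\ell^2$.*

Put
$$B=\{v\in\ell^2:\ \|v\|\le2,\ \ v_k\ge-2^{-k}\text{ for all }k\ge1,\ \ \liminf_k2^kv_k\ge1\}.$$
Replacing the far coordinates of a vector by $2^{-k}$ shows that $\overline B$ contains every $v$ with $\|v\|\le1$ and $v_k\ge-2^{-k}$ for all $k$.

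Let $(b_n)$ be dense in $B$, and define $l(x)=\sum x_nb_n$. The closure of the image of the unit ball contains $(v^+-v^-)/2$ whenever $\|v\|\le1$. Hence $l$ is onto.

If $x\ge0$ and $x\ne0$, Fatou's lemma gives $\liminf_k2^kl(x)_k\ge\sum x_n>0$. So $C\cap\ker l=\{0\}$.

A continuous positive functional vanishing on $\ker l$ has the form $v^*\circ l$, with $v^*$ continuous and nonnegative on $\overline B$. This set contains $\pm2^{-k}$ times the $k$-th unit vector, so $v^*=0$.

Finally, every bounded operator from $\ell^2$ to $\ell^1$ is compact (Pitt 1936). By Proposition 3.3.1, this linear problem has a Pareto solution, but it has no $P(e')$-saddle point with a bounded multiplier for any $e'$.

**Example 3.3.3.** *The direction must in general be quasi-interior.*

Let $X=\mathbb R^3$, $Y=\mathbb R^2$ and $C=\mathbb R_+^2$. With $\rho=\sqrt{a^2+b^2}-a$, put
$$f(a,b,v)=\bigl(((\rho-v)^+)^2,\ b\bigr),\qquad l(a,b,v)=v.$$
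The origin is a $P(0)$-solution, since $\rho=0$ forces $b=0$. Take $u=(0,1)$. All hypotheses of Theorem 3.2.1 hold with $x_1=x_0=0$ and $e=0$, except that $u$ is not quasi-interior.

Let $S=(s_1,s_2)$ and $\delta>0$ be given. Choose $v=1$ if $s_1\le0$, and $v=-s_1/2$ otherwise. Then choose $b$ with $b+s_2v<-\delta$. For large $a$, the first component of $\Phi$ is nonpositive and the second is less than $-\delta$. Hence $(0,S)$ is not a $P(\delta u)$-saddle point.

## 4. REFERENCES

Bonnice, W. E., Silverman, R. J. (1967) The Hahn–Banach extension and the least upper bound properties are equivalent, Proceedings of the American Mathematical Society, 18, pp. 843–849.

Dutta, J., Vetrivel, V. (2001) On approximate minima in vector optimization, Numerical Functional Analysis and Optimization, 22, pp. 845–859.

García-Castaño, F., Melguizo-Padial, M. Á. (2026) Process-based Lagrange multipliers for nonconvex set-valued optimization, arXiv:2602.06186.

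Gerth, C., Weidner, P. (1990) Nonconvex separation theorems and some applications in vector optimization, Journal of Optimization Theory and Applications, 67, pp. 297–320.

Gutiérrez, C., Huerga, L., Jiménez, B., Novo, V. (2018) Approximate solutions of vector optimization problems via improvement sets in real linear spaces, Journal of Global Optimization, 70, pp. 875–901.

Gutiérrez, C., Jiménez, B., Novo, V. (2005) Multiplier rules and saddle-point theorems for Helbig's approximate solutions in convex Pareto problems, Journal of Global Optimization, 32, pp. 367–383.

Hammer, P. C. (1955) Maximal convex sets, Duke Mathematical Journal, 22, pp. 103–106.

Kadec, M. I., Pełczyński, A. (1962) Bases, lacunary sequences and complemented subspaces in the spaces $L_p$, Studia Mathematica, 21, pp. 161–176.

Martínez-Legaz, J. E. (1988) Lexicographical order and duality in multiobjective programming, European Journal of Operational Research, 33, pp. 342–348.

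Pascoletti, A., Serafini, P. (1984) Scalarizing vector optimization problems, Journal of Optimization Theory and Applications, 42, pp. 499–524.

Pitt, H. R. (1936) A note on bilinear forms, Journal of the London Mathematical Society, 11, pp. 174–180.

Robinson, S. M. (1976) Regularity and stability for convex multivalued functions, Mathematics of Operations Research, 1, pp. 130–143.

Rong, W. D., Wu, Y. N. (2000) ε-weak minimal solutions of vector optimization problems with set-valued maps, Journal of Optimization Theory and Applications, 106, pp. 569–579.

Strodiot, J. J., Nguyen, V. H., Heukemes, N. (1983) ε-optimal solutions in nondifferentiable convex programming and some related questions, Mathematical Programming, 25, pp. 307–328.

Thierfelder, J. (1991) Separation theorems for sets in product spaces and equivalent assertions, Kybernetika, 27, No. 6.

Ursescu, C. (1975) Multifunctions with convex closed graph, Czechoslovak Mathematical Journal, 25, pp. 438–441.

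Vályi, I. (1986) On Approximate Vector Optimization, Working Paper WP-86-7, IIASA, Laxenburg.

Vályi, I. (1987) Approximate saddle-point theorems in vector optimization, Journal of Optimization Theory and Applications, 55, pp. 435–448.
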